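# QUASI-LIKELIHOOD ESTIMATORS IN STATIONARY GARCH PROCESSES: APPROXIMATION BY I.I.D. AVERAGES AND TWO-SIDED RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

We study the estimators of Berkes and Horváth for a strictly stationary GARCH$(p,q)$ sequence with an identifiable interior parameter and a smooth quasi-likelihood. Suppose that the score and its derivatives have an envelope with a finite moment of order $b\in[4/3,2]$. Then, uniformly over convex sets, the law of the estimation error is within $O(n^{1-3b/4})$ of the law of an average of i.i.d. vectors, with $o$ in place of $O$ if $b<2$. No limit law need exist. Neither the threshold $4/3$ nor the rate at $b=2$ can be improved. For $b=2$ we obtain upper and lower bounds for the error of the normal approximation which match up to a term of order $n^{-1/2}$. In particular, for innovations with four moments, the Gaussian quasi-likelihood estimator has Berry–Esseen rate $n^{-1/2}$ if and only if they have six. These rates assume either a moment of the volatility or that slightly more than $\log n$ observations are used only to start the recursion. Otherwise a further polynomially small term appears.

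**1. Introduction.** The GARCH$(p,q)$ model of Bollerslev (1986), with $p,q\ge1$, is

$$y_k=\sigma_k\varepsilon_k,\qquad \sigma_k^2=\omega+\sum_{1\le i\le p}\alpha_iy_{k-i}^2+\sum_{1\le j\le q}\beta_j\sigma_{k-j}^2. \tag{1.1}$$

Its parameter $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ has dimension $d=p+q+1$. Berkes and Horváth (2004) estimated $\theta$ by maximizing a quasi-likelihood built from a positive function $h$. Their main result, Theorem 1.2, says that the estimator is asymptotically normal when the score has a finite variance. Related limit theorems are in Francq and Zakoïan (2004), Fan, Qi and Xiu (2014) and Hallin, Liu and Mukherjee (2023). For Gaussian $h$ and a regularly varying score with infinite variance, Hall and Yao (2003) and Mikosch and Straumann (2006) found stable limits.

Less is known about the accuracy of these approximations. Linton (1997) and Corradi and Iglesias (2008) studied expansions for the Gaussian estimator in GARCH$(1,1)$ under higher moment conditions. Hervé, Ledoux and Patilea (2012) proved the rate $n^{-1/2}$ for scalar $M$-estimators in geometrically ergodic Markov chains, using more than three moments of the first two derivatives of the criterion. Debaly and Zotsa-Ngoufack (2026) gave Berry–Esseen bounds for projections of quasi-likelihood estimators in weakly dependent models. Jirak (2016) obtained optimal bounds for scalar partial sums of weakly dependent sequences, including GARCH sequences.

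Here we compare the estimator with an average of independent vectors instead of with a limit law. The comparison is accurate to order $n^{-1/2}$ under two moments, although the normal approximation can then be arbitrarily slow. It remains valid for scores with infinite variance and irregular tails. It also gives necessary and sufficient conditions for rates in the theorem of Berkes and Horváth. To our knowledge these results are new even for the Gaussian estimator in GARCH$(1,1)$.

We assume that

(1.2) the $\varepsilon_k$ are i.i.d., $\varepsilon_0^2$ is nondegenerate and $E|\varepsilon_0|^\kappa<\infty$ for some $\kappa>0$.

After padding with zero coefficients so that both orders are at least two, the vector $x_k=(\sigma_{k+1}^2,\dots,\sigma_{k-q+2}^2,y_k^2,\dots,y_{k-p+2}^2)^T$ satisfies $x_k=M_kx_{k-1}+(\omega,0,\dots,0)^T$, where the matrix $M_k$ is affine in $\varepsilon_k^2$. We impose the stationarity condition of Bougerol and Picard (1992),

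$$\inf_{j\ge1}j^{-1}E\log|M_j\cdots M_1|<0, \tag{1.3}$$

and $y_k$ denotes the stationary solution. Here $|\cdot|$ is the Euclidean norm or the associated operator norm.

For $u=(u_0,\dots,u_{p+q})$ put $\mathcal A_u(x)=\sum_{i=1}^pu_ix^i$ and $\mathcal B_u(x)=1-\sum_{j=1}^qu_{p+j}x^j$. The parameter set is
$$U=\{u\in[\underline u,\overline u]^d:u_{p+1}+\dots+u_{p+q}\le\rho_0\},\qquad 0<\underline u<\overline u,\quad \rho_0<1,$$
and we require that

(1.4) $\theta$ is an interior point of $U$, and $\mathcal A_\theta$ and $\mathcal B_\theta$ are coprime.

Define $c_0(u)=u_0/\mathcal B_u(1)$ and $\sum_{i\ge1}c_i(u)x^i=\mathcal A_u(x)/\mathcal B_u(x)$. We observe $y_{1-r},\dots,y_n$, where $r\ge0$, and set
$$w_k(u)=c_0(u)+\sum_{i\ge1}c_i(u)y_{k-i}^2,\qquad \hat w_k(u)=c_0(u)+\sum_{1\le i<k+r}c_i(u)y_{k-i}^2 .$$
Then $w_k(\theta)=\sigma_k^2$ [Berkes, Horváth and Kokoszka (2003)]. With $g(y,t)=\log\{th(yt)\}$, let $\hat\theta_n$ be any measurable maximizer over $U$ of
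$$\hat L_n(u)=\sum_{1\le k\le n}g\bigl(y_k,\hat w_k^{-1/2}(u)\bigr).$$
The first $r$ observations only start the recursion. The estimator of Berkes and Horváth (2004) is the case $r=1$.

We assume that $g$ has three continuous derivatives $g_1,g_2,g_3$ in $t$, and that for some $\nu\ge0$ and some function $C\ge1$,

$$t^j|g_j(y,t)|\le C(y)(1+t^\nu),\qquad j=1,2,3, \tag{1.5}$$

$$g(y,t)-g(y,1)\le C(y)(1+|\log t|) \tag{1.6}$$

for all $y$ and all $t>0$. The function $h$ is tied to the innovations by

$$E\{g(\varepsilon_0,t)-g(\varepsilon_0,1)\}<0\ \text{ for }t\ne1,\qquad Eg_2(\varepsilon_0,1)\ne0,\qquad P\{g_1(\varepsilon_0,1)\ne0\}>0, \tag{1.7}$$

and by

$$EC^b(\varepsilon_0)<\infty,\qquad\text{where }1<b\le2. \tag{1.8}$$

These conditions imply $Eg_1(\varepsilon_0,1)=0$. Finally, fix $0<a\le1$ such that

$$E\sigma_0^\lambda<\infty\quad\text{for some }\lambda>a\nu. \tag{1.9}$$

Such an $a$ always exists, by (3.1) below.

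Put $Z_k=\nabla w_k(\theta)/w_k(\theta)$ and $\mathbf A=EZ_0Z_0^T$. We shall see that $Z_0$ has all moments and that $\mathbf A$ is nonsingular. Let
$$\xi_k=\frac{2g_1(\varepsilon_k,1)}{Eg_2(\varepsilon_0,1)},\qquad z_k=\mathbf A^{-1}Z_k,\qquad X_k=\xi_kz_k,$$
and let $X_1^*,X_2^*,\dots$ be *independent* copies of $X_0$. With $\mathcal C$ the class of convex Borel sets in $\mathbb R^d$, define
$$D_n=\sup_{G\in\mathcal C}\Bigl|P\{\hat\theta_n-\theta\in G\}-P\Bigl\{\frac1n\sum_{1\le k\le n}X_k^*\in G\Bigr\}\Bigr|.$$
The constants $K<\infty$, $c>0$ and $0<\rho<1$ may change from line to line. They never depend on $n$, $r$ or $G$.

THEOREM 1.1. *Assume* (1.2)–(1.9) *with $4/3\le b\le2$. Then, for all $n\ge1$ and $r\ge0$,*
$$D_n\le K\bigl(\eta_n\,n^{1-3b/4}+\rho^rn^{-a/2}\bigr),$$
*where $\eta_n=1$ if $b=2$, and $\eta_n\to0$ if $b<2$.*

Thus $D_n\to0$ for every choice of $r$. The term $\rho^rn^{-a/2}$ comes from the unobserved past. It is $O(n^{-1/2})$ provided that

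$$a=1\qquad\text{or}\qquad r=r_n\ \text{ with }\ r_n/\log n\to\infty. \tag{1.10}$$

For $b=2$ let $\tau^2=Eg_1^2(\varepsilon_0,1)/(Eg_2(\varepsilon_0,1))^2$ and
$$\Delta_n=\sup_{G\in\mathcal C}\bigl|P\{n^{1/2}(\hat\theta_n-\theta)\in G\}-P\{\mathbf N(0,4\tau^2\mathbf A^{-1})\in G\}\bigr|.$$
The conclusion of Berkes and Horváth (2004) is equivalent to $\Delta_n\to0$. The speed is governed by
$$\delta_n=E\xi_0^2\mathbf 1\{|\xi_0|>n^{1/2}\}+n^{-1/2}\bigl|E\xi_0^3\mathbf 1\{|\xi_0|\le n^{1/2}\}\bigr|+n^{-1}E\xi_0^4\mathbf 1\{|\xi_0|\le n^{1/2}\}.$$

THEOREM 1.2. *Assume* (1.2)–(1.10) *with $b=2$. Then*
$$c(\delta_n+n^{-1/2})\le\Delta_n+n^{-1/2}\le K(\delta_n+n^{-1/2}).$$
*For $0<\lambda<1$, we have $\Delta_n=O(n^{-\lambda/2})$ if and only if $P\{|\xi_0|>x\}=O(x^{-2-\lambda})$. The condition $E|\xi_0|^3<\infty$ is sufficient for $\Delta_n=O(n^{-1/2})$, and it is necessary if $\xi_0$ is bounded on one side.*

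For sums of i.i.d. real variables, results of this form are due to Ibragimov (1966), Rozovskii (1978) and Hall (1982).

A lower bound on the tail of the score improves the exponent in Theorem 1.1 and allows smaller values of $b$.

THEOREM 1.3. *Assume* (1.2)–(1.9), *and suppose that for some $1<\gamma<2$,*
$$P\{x<|\xi_0|\le2x\}\ge cx^{-\gamma}\quad\text{for all large }x. \tag{1.11}$$
*Then, for all $n\ge3$ and $r\ge0$,*
$$D_n\le K\bigl(n^{1-b(1+\gamma)/(2\gamma)}(\log n)^K+\rho^rn^{-a/2}\bigr).$$

Without such a condition, both ends of the range in Theorem 1.1 are sharp.

THEOREM 1.4. *Let $h(x)=e^{-|x|}/2$ and $r_n/\log n\to\infty$.*

(i) *If* (1.2)–(1.8) *hold with $b=2$, then $\liminf n^{1/2}D_n>0$.*

(ii) *For each $1<b<4/3$ there is a* GARCH$(1,1)$ *sequence satisfying* (1.2)–(1.8) *for which $\limsup D_n\ge1/e$.*

We do not claim that the exponents in Theorem 1.3, or in Theorem 1.1 for $4/3<b<2$, are optimal. All four theorems are proved in Section 4.

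REMARK 1.1. Berkes and Horváth (2004) use bounds of the form (1.5) with integrable envelopes, together with $E\xi_0^2<\infty$. They do not need (1.6), which holds whenever $h$ is bounded and $C(y)\ge\log(\sup h/h(y))$. We do not need their condition on $P\{\varepsilon_0^2\le t\}$ near zero, nor their restriction linking the growth exponents to $\kappa$. For general $h$ the two sets of assumptions are therefore not nested. For their three explicit choices of $h$, their conditions for asymptotic normality imply (1.2)–(1.8) with $b=2$.

REMARK 1.2. Let $v=(\omega,\alpha_1,\dots,\alpha_p,0,\dots,0)$ and $\mu=EZ_0$. The familiar scaling relation $w_k(\theta+tv)=(1+t)\sigma_k^2$ gives $v\cdot Z_k=1$. Hence

$$\mu=\mathbf Av,\qquad Ez_k=v,\qquad \mu\cdot v=1,\qquad \mu\cdot X_k=\xi_k. \tag{1.12}$$

Under the conditions of Theorem 1.1, tightness of $n^{1/2}(\hat\theta_n-\theta)$ therefore implies tightness of $n^{-1/2}\sum_{k\le n}\xi_k$, which forces $E\xi_0^2<\infty$. So a finite score variance is then necessary and sufficient for asymptotic normality at rate $n^{1/2}$.

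REMARK 1.3. The proofs draw on several known ideas: Wald's consistency argument, Lindeberg's replacement method, Kolmogorov's extraction of two-point components from a sum, and conditioning to create independent blocks, as in Jirak (2016). Treating a nonlinear remainder through a concentration inequality with a random radius is in the spirit of Chen and Shao (2007). The main step here is Lemma 4.3. There the replacement argument is run twice, and the first run supplies the smoothness that removes the logarithms from the second.

**2. Examples.** Conditions (1.2)–(1.4) are in force in this section, and (1.10) is assumed in Examples 2.1–2.4.

EXAMPLE 2.1. Let $h$ be the standard normal density and $E\varepsilon_0^2=1$. Then $g(y,t)-g(y,1)=\log t-y^2(t^2-1)/2$. Conditions (1.5)–(1.7) hold with $\nu=2$ and $C(y)=2(1+y^2)$, and $\xi_0=\varepsilon_0^2-1$. Hence $D_n\to0$ if $E|\varepsilon_0|^{8/3}<\infty$, and $D_n=O(n^{-1/2})$ if $E\varepsilon_0^4<\infty$. In the latter case,
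$$\Delta_n=O(n^{-1/2})\quad\text{if and only if}\quad E\varepsilon_0^6<\infty .$$

Suppose instead that $P\{\varepsilon_0^2>x\}$ is regularly varying with index $-\gamma_0$, where $1<\gamma_0<2$. Theorem 1.3 applies with any $b<\gamma_0<\gamma$ and gives $D_n=O(n^{-\lambda})$ for every $\lambda<(\gamma_0-1)/2$. For these indices, the stable limits of Hall and Yao (2003) and Mikosch and Straumann (2006) thus reduce to the limit theorem for i.i.d. vectors, with a polynomially small error.

EXAMPLE 2.2. Let $h(x)=e^{-|x|}/2$ and $E|\varepsilon_0|=1$. Now $g(y,t)-g(y,1)=\log t-|y|(t-1)$, so we may take $\nu=1$ and $C(y)=2(1+|y|)$. Also $\xi_0=2(|\varepsilon_0|-1)$. Thus $D_n\to0$ if $E|\varepsilon_0|^{4/3}<\infty$. If $E\varepsilon_0^2<\infty$, then $\Delta_n=O(n^{-1/2})$ if and only if $E|\varepsilon_0|^3<\infty$.

EXAMPLE 2.3. Let $h(x)$ be proportional to $(1+|x|)^{-\vartheta}$, where $\vartheta>1$, and let $E\{|\varepsilon_0|/(1+|\varepsilon_0|)\}=1/\vartheta$. The functions $t^jg_j(y,t)$ are bounded. The expectation in the first part of (1.7), as a function of $\log t$, has a negative second derivative and a critical point at $t=1$. So (1.5)–(1.9) hold with a constant $C$, $\nu=0$, $b=2$ and $a=1$. Therefore $\Delta_n=O(n^{-1/2})$ for every $r$, with no moment assumption beyond (1.2).

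EXAMPLE 2.4. Berkes and Horváth (2004) compared the variances in Examples 2.1 and 2.2 for innovations whose density is, up to scale, proportional to $(1+|x|)^{-\vartheta}$. Let $5<\vartheta<7$. By Theorem 1.2, $\Delta_n$ has exact order $n^{-(\vartheta-5)/4}$ for the Gaussian estimator, whereas $\Delta_n=O(n^{-1/2})$ for the exponential one. The estimator with the smaller asymptotic variance also approaches its limit faster.

EXAMPLE 2.5. Condition (1.10) cannot simply be dropped from Theorem 1.2. Take Gaussian $h$, $p=q=r=1$, and bounded innovations with $E\varepsilon_0^2=1$ and $P\{\varepsilon_0=0\}>0$. Let $u^*$ be the largest vertex of the box $U$. Then $\hat w_k(u)\le\hat w_k(u^*)\le K^k\hat w_k(u)$ on $U$. If $y_0=0$, it follows that
$$2\{\hat L_n(u^*)-\hat L_n(u)\}\ge y_1^2\{1/c_0(u)-1/c_0(u^*)\}-Kn^2 .$$
For large $K'$, the estimator therefore lies outside a fixed ball around $\theta$ on the event $\{\sigma_0>K'n,\ \varepsilon_0=0,\ |\varepsilon_1|\ge1\}$. Hence $\Delta_n\ge cP\{\sigma_0>K'n\}-Ke^{-cn}$. Near the boundary of the stationarity region we have $E(\alpha_1\varepsilon_0^2+\beta_1)^{1/8}>1$, and thus $E\sigma_0^{1/4}=\infty$. There $\Delta_n$ is not $O(n^{-1/2})$, although $\xi_0$ is bounded.

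**3. Preliminary results.** We write $\|\cdot\|_\lambda$ for the norm of $L^\lambda(P)$, and $\|\cdot\|$ for the norm of $L^1(\mathbb R^d)$.

For a function $F$ of the innovations, $F^{[j]}$ is obtained by replacing all $\varepsilon_i$ with $i<-j$ by independent copies. A sequence $F_k=F(\varepsilon_k,\varepsilon_{k-1},\dots)$ belongs to $\mathcal W_\lambda$, $\lambda\ge1$, if
$$\|F_0\|_\lambda<\infty\qquad\text{and}\qquad\|F_0-F_0^{[j]}\|_\lambda\le K\rho^j .$$
In that case $\|F_0-E(F_0\mid\varepsilon_0,\dots,\varepsilon_{-j})\|_\lambda\le K\rho^j$ as well.

The following closure property follows from independence. Suppose that $F_k\in\mathcal W_b$ depends only on the $\varepsilon_i$ with $i<k$. If $|f(y,0)|\le KC(y)$ and $f(y,\cdot)$ has Lipschitz constant at most $KC(y)$, then $f(\varepsilon_k,F_k)\in\mathcal W_b$.

By (1.2) and (1.3), there are $j_0$ and $0<\delta\le\min(1,\kappa/2)$ with $E|M_{j_0}\cdots M_1|^\delta<1$. Hence $E|M_j\cdots M_1|^\delta\le K\rho^j$. Iterating the recursion for $x_k$ gives

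$$E\sigma_0^{2\delta}+E|y_0|^{2\delta}<\infty,\qquad E|y_0^2-(y_0^2)^{[j]}|^\delta\le K\rho^j. \tag{3.1}$$

This argument and the next two lemmas adapt those of Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004).

The $c_i(u)$ are nonnegative, and their generating function is bounded on $U$ at some fixed $x>1$. So $c_i(u)\le K\rho_1^{3i}$ on $U$ for some $\rho_1<1$. Put
$$Y_k=2+\sum_{i\ge1}\rho_1^iy_{k-i}^2,\qquad s_k(u)=\log\frac{w_k(u)}{\sigma_k^2},\qquad \hat s_k(u)=\log\frac{\hat w_k(u)}{\sigma_k^2}.$$
Then $EY_0^\delta<\infty$, $s_k(\theta)=0$ and $\nabla s_k(\theta)=Z_k$. For $k\ge1$ let $e_k=\sup_U(|\hat s_k-s_k|+|\nabla\hat s_k-\nabla s_k|)$.

LEMMA 3.1. *Assume* (1.2)–(1.4), *and let $\lambda\ge1$.*

(i) *On $U$, $|s_k|\le K\log Y_k$ and $|\nabla^js_k|\le K\log^jY_k$ for $j=1,2,3$.*

(ii) $\|e_k\log Y_k\|_\lambda\le K\rho^{k+r}$.

(iii) *The sequences $s_k(u)$, $Z_k$, $Z_kZ_k^T$, $\nabla^2s_k(\theta)$ and $\log Y_k$ belong to $\mathcal W_\lambda$, and $Y_k^{\delta/3}$ belongs to $\mathcal W_2$.*

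PROOF. For $i\ge1$, $c_i$ is a polynomial of degree at most $i$ with nonnegative coefficients. Hence $|\nabla^jc_i|\le Ki^jc_i$ on $U$. Also $\underline u\le\hat w_k\le w_k\le KY_k$. Splitting the series at $N\ge1$ gives
$$|\nabla^jw_k|\le K(N^jw_k+\rho_1^NY_k).$$
The choice $N=\lceil\log Y_k/\log(1/\rho_1)\rceil$ proves (i), and the same bounds hold for $\hat s_k$.

The difference $w_k-\hat w_k$ and its gradient are bounded by $K\rho_1^{k+r}Y_k$. So $e_k\le K\log Y_k\,\min(1,\rho_1^{k+r}Y_k)$, and (ii) follows from $\min(1,x)\le x^{\delta/(2\lambda)}$.

Each sequence $F_k$ in (iii) satisfies
$$|F_0-F_0^{[j]}|\le K(Y_0+Y_0^{[j]})^3\sum_{i\ge1}\rho_1^i|y_{-i}^2-(y_{-i}^2)^{[j]}|.$$
By (3.1) and Hölder's inequality, the moment of order $\delta/4$ of the right side is at most $K\rho^j$. Moreover, $Y_0^{\delta/3}$ has three moments and the other variables have all moments. Interpolation between these moment bounds gives (iii). □

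LEMMA 3.2. *Assume* (1.2)–(1.4). *If $u\in U$ and $s_0(u)=0$ a.s., then $u=\theta$. The matrix $\mathbf A$ is nonsingular.*

PROOF. Suppose $a_0+\sum_{i\ge1}a_iy_{-i}^2=0$ a.s., with geometrically decaying constants $a_i$. If $i\ge1$ were the first index with $a_i\ne0$, then $\varepsilon_{-i}^2$ would be a function of earlier innovations, and hence degenerate. So all the $a_i$ vanish.

Thus $s_0(u)=0$ implies $c_0(u)=c_0(\theta)$ and $\mathcal A_u\mathcal B_\theta=\mathcal A_\theta\mathcal B_u$. By (1.4), $\mathcal B_\theta$ has degree $q$ and divides $\mathcal B_u$. Both equal 1 at zero, so they coincide, and $u=\theta$.

Similarly, suppose $x\cdot Z_0=0$ a.s., and let dots denote derivatives at $\theta$ in the direction $x$. Then $\dot c_0=0$ and $\dot{\mathcal A}\mathcal B_\theta=\mathcal A_\theta\dot{\mathcal B}$. So $\dot{\mathcal B}$ is a constant multiple of $\mathcal B_\theta$ that vanishes at zero. Hence $\dot{\mathcal B}=\dot{\mathcal A}=0$ and $x=0$. □

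LEMMA 3.3. *Let $F_k\in\mathcal W_b$ be centered, $1<b\le2$. Then $E|\sum_{k=1}^nF_k|^b\le Kn$, and the left side is $o(n)$ if $b<2$. If $b=2$, then $n^{-1/2}\sum_{k=1}^nF_k$ has a possibly degenerate normal limit, and its squared norm is uniformly integrable.*

PROOF. For i.i.d. summands, the first two assertions are due to von Bahr and Esseen (1965) and Pyke and Root (1968). In general, write $F_k=\sum_{j\ge0}F_{k,j}$ with
$$F_{k,j}=E(F_k\mid\varepsilon_{k-j},\dots,\varepsilon_k)-E(F_k\mid\varepsilon_{k-j+1},\dots,\varepsilon_k).$$
For fixed $j$, this sequence splits into $j+1$ centered i.i.d. subsequences. Hence $n^{-1/b}\|\sum_{k\le n}F_{k,j}\|_b\le K(j+1)\rho^j$, and the left side tends to zero if $b<2$. Now sum over $j$.

If $b=2$, the same bound approximates the normalized sum in $L^2$, uniformly in $n$, by normalized sums of finitely dependent sequences. These obey the central limit theorem with convergence of second moments, which proves the last assertion. □

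The last lemma is a version of a classical estimate for convex shells [cf. Bhattacharya and Ranga Rao (1976), Section 3].

LEMMA 3.4. *Let $S$ and $\zeta$ be independent random vectors, where $\zeta$ has a density in the Schwartz class. Let $f$ be the density of $S+\zeta$. For $G\in\mathcal C$ and $t\ge0$,*
$$P\{\operatorname{dist}(S,\partial G)\le t\}\le K(1+t)\|\nabla f\|,$$
*where $K$ depends only on $d$ and $E|\zeta|$.*

PROOF. We may assume $\partial G\neq\emptyset$. Put $t'=t+2E|\zeta|$. By Markov's inequality, the probability is at most twice the integral of $f$ over the shell $\{\operatorname{dist}(\cdot,\partial G)\le t'\}$.

Let $\chi$ be the signed distance to $\partial G$, truncated at $\pm t'$. The signed distance is convex, so $\chi$ has variation at most $4t'$ on every line. Also $\sum_i|\partial_i\chi|\ge1$ almost everywhere on the shell. On a line parallel to the $i$th axis, $\sup f$ is at most the integral of $|\partial_if|$ along that line. Therefore the integral over the shell is at most $\sum_i\int f|\partial_i\chi|\le4t'\sum_i\|\partial_if\|$. □

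**4. Proofs.** Conditions (1.2)–(1.9) hold throughout this section, and we may assume that $n$ is large.

Let $\psi(y,s)=g(y,e^{-s/2})-g(y,1)$, with derivatives $\psi_j$ in $s$. By (1.5) and (1.6),

$$|\psi_j(y,s)|\le KC(y)(1+e^{-\nu s/2})\quad(j=1,2,3),\qquad \psi(y,s)\le C(y)(1+|s|). \tag{4.1}$$

Put $\ell_k(u)=\psi(\varepsilon_k,s_k(u))$ and $\hat\ell_k(u)=\psi(\varepsilon_k,\hat s_k(u))$. Then $\hat\theta_n$ maximizes $\sum_{k\le n}\hat\ell_k$. With $J=-\frac14Eg_2(\varepsilon_0,1)\mathbf A$, we have
$$\nabla\ell_k(\theta)=JX_k,\qquad \nabla^2\ell_k(\theta)=\psi_2(\varepsilon_k,0)Z_kZ_k^T+\psi_1(\varepsilon_k,0)\nabla^2s_k(\theta),\qquad E\nabla^2\ell_k(\theta)=-J.$$
Writing $\mathbf I$ for the identity matrix, define
$$T=n(\hat\theta_n-\theta),\qquad S=\sum_{k=1}^nX_k,\qquad H=\sum_{k=1}^n\{J^{-1}\nabla^2\ell_k(\theta)+\mathbf I\},\qquad V=(S,H).$$
The summands of $V$ are centered and belong to $\mathcal W_b$.

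Let $B=\sum_{k\ge1}B_k$, where $B_k=C(\varepsilon_k)(1+\sigma_k^\nu)e_k\log Y_k$. For $s$ between $\hat s_k(u)$ and $s_k(u)$ we have $e^{-s}\le\sigma_k^2/\underline u$. Hence (4.1) gives

$$\sum_{k\ge1}\sup_U\bigl(|\hat\ell_k-\ell_k|+|\nabla\hat\ell_k-\nabla\ell_k|\bigr)\le KB. \tag{4.2}$$

By independence, (1.9), Lemma 3.1(ii) and Hölder's inequality,

$$EB_k^a\le K\rho^{k+r},\qquad EB^a\le K\rho^r. \tag{4.3}$$

LEMMA 4.1. *Outside an event of probability at most $K(n^{1-b}+\rho^rn^{-a})$,*
$$|T-S|\le K(|V|^2/n+B).$$

PROOF. Fix $u\ne\theta$ in $U$. The positive part of $\ell_0(u)$ is integrable by (4.1). Independence, (1.7) and Lemma 3.2 give $-\infty\le E\ell_0(u)<0$. For $N\ge1$ let
$$\psi^N(y,s)=\sup_{s'}\{\max(\psi(y,s'),-N)-NC(y)|s-s'|\}.$$
This function has Lipschitz constant $NC(y)$ in $s$, lies between $-N$ and $C(y)(1+|s|)$, and decreases to $\psi$ as $N\to\infty$. By monotone convergence we can fix $N$ with $E\psi^N(\varepsilon_0,s_0(u))<0$. For $u'\in U$ with $|u'-u|\le t$,
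$$\ell_k(u')\le\psi^N(\varepsilon_k,s_k(u))+KNt\,C(\varepsilon_k)\log Y_k .$$
The right side belongs to $\mathcal W_b$ and has a negative mean for small $t$.

Fix $\eta>0$ and cover $\{u\in U:|u-\theta|\ge\eta\}$ by finitely many such balls. By Lemma 3.3 and Markov's inequality, $\sum_{k\le n}\ell_k\le-cn$ on this set with probability $1-O(n^{1-b})$. On the other hand, $\ell_k(\theta)=0$ and (4.2) imply $\sum_{k\le n}\ell_k(\hat\theta_n)\ge-KB$. By (4.3),

$$P\{|\hat\theta_n-\theta|\ge\eta\}\le K_\eta(n^{1-b}+\rho^rn^{-a}). \tag{4.4}$$

Next, $|s_k(u)|\le K|u-\theta|\log Y_k$. So on a small fixed ball around $\theta$,

$$|\nabla^3\ell_k(u)|\le KC(\varepsilon_k)Y_k^{\delta/3}, \tag{4.5}$$

and the right side belongs to $\mathcal W_b$. Outside an event of the permitted probability, the sum of these bounds over $k\le n$ is at most $Kn$, and $|T|,|H|\le\eta n$. For small $\eta$, the estimator is then interior and $\sum_{k\le n}\nabla\hat\ell_k(\hat\theta_n)=0$. Taylor's formula and (4.2) give

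$$|T-S-HT/n|\le K(|T|^2/n+B), \tag{4.6}$$

with $K$ independent of $\eta$. For $\eta$ small enough this implies $|T|\le2|S|+KB$. If $B\le|S|$, insert $|T|\le K|S|$ in (4.6). If $B>|S|$, then $|T-S|\le KB$ directly. □

We turn to the law of $S$. In the proof of Theorem 1.3, $\gamma$ is the index in (1.11). Otherwise we put $\gamma=2$ and do not assume (1.11). The notation $x\lesssim y$ means $x\le K(\log n)^Ky$ with a nonrandom $K$. Let
$$m=\lceil\log^2n\rceil,\qquad \bar z_k=E(z_k\mid\varepsilon_{k-1},\dots,\varepsilon_{k-m}),\qquad \bar X_k=\xi_k\bar z_k .$$
Then $\|X_k-\bar X_k\|_b\le K\rho^m$, which is smaller than every power of $1/n$. Take the pairs $(X_k^*,\bar X_k^*)$ to be i.i.d. copies of $(X_0,\bar X_0)$, independent of the innovations. The corresponding sums over $1\le k\le n$ are denoted by $\bar S$, $S^*$ and $\bar S^*$.

For an integer interval $I=(i_0,i_1]$, let $\mathcal O_I$ be generated by the $\varepsilon_i$ with $i\notin(i_0,i_1-m]$. Every $\bar X_k$ with $k\notin I$ is $\mathcal O_I$-measurable.

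LEMMA 4.2. *There is a Schwartz density, not depending on $n$, with the following properties. Let $\zeta$ have this density and be independent of all other variables. Let $n/100\le|I|\le n$, and fix $j\ge0$.*

(i) *The conditional density $f_I$ of $\sum_{k\in I}\bar X_k+\zeta$ given $\mathcal O_I$ satisfies $\|\nabla^jf_I\|\lesssim n^{-j/\gamma}$ a.s.*

(ii) *The density $f$ of $\sum_{k\in I}\bar X_k^*+\zeta$ satisfies $\|\nabla^jf\|\lesssim n^{-j/\gamma}$ and $\|\nabla^jf\|\le Kn^{-j/2}$. The same holds with $X_k^*$ in place of $\bar X_k^*$.*

PROOF. *Step 1: random signs.* Choose $N\asymp n/m$ sites in $(i_0+m,i_1-2m]$, spaced $2m+1$ apart. Generate the innovation at each site by drawing two independent candidates and choosing between them with a fair sign $\chi_l$. Then $\sum_{k\in I}\bar X_k$ equals $\sum_{l\le N}\chi_lW_l$ plus a vector that does not depend on the signs. The $W_l$ are i.i.d., are independent of the signs and of $\mathcal O_I$, and are distributed as
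$$\bar W=\frac12\sum_{0\le k\le m}(\bar X_k-\bar X_k').$$
Here a prime means that $\varepsilon_0$ is replaced by an independent copy $\varepsilon_0'$.

By Lemma 3.1(iii), $\bar W$ converges in $L^1$ to $W=\frac12\sum_{k\ge0}(X_k-X_k')$ as $n\to\infty$. Since $E\xi_0=0$,
$$E(W\mid\varepsilon_0',\varepsilon_0,\varepsilon_{-1},\dots)=\tfrac12(\xi_0-\xi_0')z_0 .$$
The variable $\xi_0$ is nondegenerate and $Ez_0z_0^T=\mathbf A^{-1}$. Hence $t\cdot W=0$ a.s. only for $t=0$, so the support of $W$ contains a basis.

For (ii), resample whole summands instead. Then $N=|I|$ and $W=(X_1^*-X_2^*)/2$, whose support also contains a basis. The remaining steps apply to both cases.

*Step 2: selection.* We show that, outside an event of probability smaller than every power of $1/n$, one can select some of the $W_l$ so that

$$\sum\nolimits'|W_l|^2\le KL^2,\qquad \sum\nolimits'\sin^2(t\cdot W_l)\ge cL|t|-1\quad\text{for }|t|\le t_0. \tag{4.7}$$

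The sums run over the selected indices, and $t_0>0$ is a constant. We shall have $L=N^{1/2}$ in the first construction below, and $L^{-1}\lesssim n^{-1/\gamma}$ in the second.

Surround the basis vectors by open balls $O_1,\dots,O_d$, so small that $\max_i|t\cdot x_i|\ge c|t|$ whenever $x_i\in O_i$. Choose $t_0$, the same in (i) and (ii), so that $|t\cdot x|\le1$ for $|t|\le t_0$ and $x$ in these balls. For large $n$, each $P\{\bar W\in O_i\}$ is bounded away from zero. By Chernoff's bound, with probability $1-O(e^{-cN})$ we can select $\lceil cN\rceil$ vectors in each ball. They satisfy $\sum'\sin^2(t\cdot W_l)\ge cN|t|^2$. This gives (4.7) with $L=N^{1/2}$.

If $\gamma<2$, we select further vectors. Take similar balls $O_i'$ around a basis in the support of $z_0$, and put
$$O_{i,x}=\{sz:x/2<|s|\le x,\ z\in O_i'\}.$$
Write $2\bar W=\xi_0\bar z_0+R$. In case (i), $R=-\xi_0'\bar z_0+\sum_{k=1}^m\xi_k(\bar z_k-\bar z_k')$ and $\|\bar z_k-\bar z_k'\|_2\le K\rho^k$. In case (ii), $R$ is independent of $\xi_0$. In both cases $\|E(|R|\mid\xi_0)\|_2\le K$.

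Let $\pi_x=P\{x<|\xi_0|\le2x\}$. For fixed $\eta>0$, the Markov and Cauchy–Schwarz inequalities and (1.11) give
$$P\{x<|\xi_0|\le2x,\ |R|>\eta x\}\le K\pi_x^{1/2}/x\le K\pi_x\,x^{\gamma/2-1}.$$
Since $\bar z_0$ is independent of $\xi_0$, it follows that $P\{\bar W\in O_{i,x}\}\ge cx^{-\gamma}$ for all $x\ge x_0$, where $x_0$ is a constant.

Let $x$ run through the powers of two from $x_0$ to $x_1\asymp(N/m)^{1/\gamma}$. With probability $1-O(e^{-cm}\log n)$, we can select $\lceil cNx^{-\gamma}\rceil$ vectors in each $O_{i,x}$. Put $L^2=Nx_1^{2-\gamma}\asymp mx_1^2$. The first part of (4.7) follows by summing a geometric series.

For the second part, use the scale $x_1$ if $|t|\le c/x_1$, a scale $x\asymp1/|t|$ if $c/x_1<|t|\le c/x_0$, and the balls $O_i$ otherwise. The constants are chosen so that $|t\cdot W_l|\le1$ for the vectors used. This gives the lower bound $c\min(L^2|t|^2,N|t|^\gamma)$. As $N\ge cL^\gamma$ and $\gamma>1$, (4.7) follows.

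*Step 3: Fourier inversion.* Let $\zeta$ have a Schwartz density whose Fourier transform vanishes for $|t|\ge t_0$. Condition on everything except $\zeta$ and the selected signs. The characteristic function of $\sum'\chi_lW_l$ is then $\varphi(t)=\prod'\cos(t\cdot W_l)$.

For real $x,y$ we have $|\cos(x+iy)|^2=1-\sin^2x+\sinh^2y$ and $\sin^2(x+y)\ge\frac12\sin^2x-y^2$. So (4.7) implies
$$|\varphi(t+w)|\le Ke^{-cL|t|}\qquad\text{for real }|t|\le t_0\text{ and complex }|w|\le d/L .$$
By Cauchy's estimates, each derivative of $t\mapsto\varphi(t/L)Ee^{it\cdot\zeta/L}$ is bounded by a constant times $e^{-c|t|}$. The densities of $(\sum'\chi_lW_l+\zeta)/L$ therefore form a bounded set in the Schwartz space. After rescaling, their $j$th derivatives have $L^1$ norm at most $KL^{-j}$.

On the exceptional event of Step 2, the corresponding norm is at most a constant, because of $\zeta$ alone. Averaging over the conditioning variables, other than those generating $\mathcal O_I$, completes the proof. □

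We shall use the following consequence. Suppose that a sum contains a block as in Lemma 4.2(i), and that its other terms, a further vector $R$ and a $\sigma$-field $\mathcal H$ are determined by $\mathcal O_I$ and the starred variables. Let $f$ and $\tilde f$ be the conditional densities, given $\mathcal H$, of the sum plus $\zeta$ and of the sum plus $R+\zeta$. Conditioning first on $\mathcal O_I$ and the starred variables, and using $\|f(\cdot-x)-f\|\le|x|\,\|\nabla f\|$, we get

$$\|\nabla^jf\|\lesssim n^{-j/\gamma},\qquad \|\nabla^j(\tilde f-f)\|\lesssim n^{-(j+1)/\gamma}E(|R|\mid\mathcal H). \tag{4.8}$$

The same holds if the block consists of starred terms and is independent of everything else involved.

Let $\phi_l$ and $\phi_l^*$ be the densities of $\sum_{k=1}^l\bar X_k+\zeta$ and $\sum_{k=1}^l\bar X_k^*+\zeta$.

LEMMA 4.3. *For $n/10\le l\le n$ and fixed $j\ge0$,*
$$\|\nabla^j(\phi_l-\phi_l^*)\|\lesssim n^{1-(j+1+b)/\gamma}.$$
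*If $b=\gamma=2$, then also $\|\phi_n-\phi_n^*\|\le Kn^{-1/2}$.*

PROOF. For $z\in\mathbb R^d$ put $\mathcal T_zf=Ef(\cdot-\xi_0z)-f$. Since $E\xi_0=0$,

$$\|\mathcal T_zf\|\le KE\min\bigl(|\xi_0z|\,\|\nabla f\|,\ |\xi_0z|^2\|\nabla^2f\|\bigr)\le K|z|^b\|\nabla f\|^{2-b}\|\nabla^2f\|^{b-1}. \tag{4.9}$$

In this proof, sums of the $\bar X_i$ and $\bar X_i^*$ are restricted to $1\le i\le l$. Let $\phi^{(k)}$ be the density of $\sum_{i\le k}\bar X_i+\sum_{i>k}\bar X_i^*+\zeta$, and put $P_k=\sum_{k-m\le i<k}\bar X_i$. Let $f_k$ be the conditional density of
$$\sum_{i<k-m}\bar X_i+\sum_{i>k}\bar X_i^*+\zeta\qquad\text{given}\qquad\mathcal H_k=\sigma(\varepsilon_i:i\ge k-2m).$$
The vector $P_k$ is $\mathcal H_k$-measurable. The function $f_k$ depends only on $\varepsilon_{k-2m},\dots,\varepsilon_{k-m-1}$, so it is independent of $\bar z_k$.

The bounds (4.8) apply to $f_k$. For $k>l/2$ use the block $(0,l/4]$, and for $k\le l/2$ use the starred terms. Thus $\|\nabla^jf_k\|\lesssim n^{-j/\gamma}$.

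Let $z^*$ be an independent copy of $\bar z_k$. As $\xi_k$ is independent of $(f_k,P_k,\bar z_k)$, and $E(\mathcal T_{\bar z_k}-\mathcal T_{z^*})f_k=0$, we have

$$\phi^{(k)}-\phi^{(k-1)}=E\bigl[(\mathcal T_{\bar z_k}-\mathcal T_{z^*})\{f_k(\cdot-P_k)-f_k\}\bigr]. \tag{4.10}$$

Hölder's inequality gives $E(|\bar z_k|^b+|z^*|^b)|P_k|\le Km$. By (4.9), the $j$th derivative of (4.10) has norm $\lesssim n^{-(j+1+b)/\gamma}$. Summation yields

$$\max_{k\le l}\|\nabla^j(\phi^{(k)}-\phi_l^*)\|\lesssim n^{1-(j+1+b)/\gamma}, \tag{4.11}$$

which contains the first assertion.

Now let $b=\gamma=2$ and $l=n$. The vector $\sum_{i<k-2m}\bar X_i+\sum_{i>k}\bar X_i^*+\zeta$ is independent of $\mathcal H_k$. Compare its density with both $f_k$ and $\phi^{(k)}$ by (4.8), and then use (4.11). This gives
$$\|\nabla^3(f_k-\phi_n^*)\|\lesssim n^{-2}\Theta_k,\qquad \Theta_k=1+E\Bigl(\Bigl|\sum_{k-2m\le i<k-m}\bar X_i\Bigr|\ \Big|\ \mathcal H_k\Bigr).$$
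Here $\|\Theta_k\|_2\le Km$, and $\Theta_k$ is independent of $\bar z_k$. Taylor's formula and $\min(x,x^2)\le x^{3/2}$ yield
$$\bigl\|\nabla^2\{f_k(\cdot-P_k)-f_k+P_k\cdot\nabla\phi_n^*\}\bigr\|\lesssim|P_k|^{3/2}n^{-7/4}+|P_k|\Theta_kn^{-2}.$$
Moreover,
$$E|\bar z_k|^2|P_k|^{3/2}\le\|\bar z_k\|_8^2\|P_k\|_2^{3/2}\lesssim1,\qquad E|\bar z_k|^2\Theta_k|P_k|\le\|\bar z_k\|_4^2\|\Theta_k\|_2\|P_k\|_2\lesssim1,$$
and the same holds for $z^*$. Since $EP_k=0$, (4.9) and (4.10) show that

$$\bigl\|\phi^{(k)}-\phi^{(k-1)}+E[P_k\cdot\mathcal T_{\bar z_k}\nabla\phi_n^*]\bigr\|\lesssim n^{-7/4}. \tag{4.12}$$

It remains to bound the expectation in (4.12) without a logarithm. The gradient of $\mathcal T_zf$ in $z$ is $-E\xi_0\{\nabla f(\cdot-\xi_0z)-\nabla f\}$. Hence
$$\|(\mathcal T_z-\mathcal T_{z'})f\|\le K(|z|+|z'|)\,|z-z'|\,\|\nabla^2f\|.$$
For $1\le i\le m$ put $z_{k,i}=E(z_k\mid\varepsilon_{k-1},\dots,\varepsilon_{k-i+1})$. This vector is independent of the centered vector $\bar X_{k-i}$, and $\|\bar z_k-z_{k,i}\|_4\le K\rho^i$. By Hölder's inequality and Lemma 4.2(ii),
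$$\bigl\|E[\bar X_{k-i}\cdot\mathcal T_{\bar z_k}\nabla\phi_n^*]\bigr\|=\bigl\|E[\bar X_{k-i}\cdot(\mathcal T_{\bar z_k}-\mathcal T_{z_{k,i}})\nabla\phi_n^*]\bigr\|\le K\rho^i\|\nabla^3\phi_n^*\|\le K\rho^in^{-3/2}.$$
Summing over $i$ and using (4.12), we get $\|\phi^{(k)}-\phi^{(k-1)}\|\le Kn^{-3/2}$. Summation over $k$ finishes the proof. □

LEMMA 4.4. *There are numbers $\iota_n\lesssim n^{-1/\gamma}$, with $\iota_n\le Kn^{-1/2}$, for which the following holds. Let $I'\subset(0,n]$ be an interval of length at least $n/5$. Let $R\ge0$ be a function of $\{\varepsilon_i:i\notin I'\}$ and of variables independent of the innovations. Then*
$$\sup_{G\in\mathcal C}P\{\operatorname{dist}(\bar S,\partial G)\le R\}\le E\min\{1,\iota_n(1+R)\}.$$

PROOF. By conditioning, we may assume that $R$ depends only on the innovations. Write $I'=(i_0-m,i_1]$ and $I=(i_0,i_1]$. Both $R$ and the terms of $\bar S$ outside $I$ are $\mathcal O_I$-measurable. By Lemma 3.4, the conditional probability given $\mathcal O_I$ is at most $\min\{1,K(1+R)\|\nabla f_I\|\}$.

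The function $f_I$ depends only on innovations in $I'$, so it is independent of $R$. By Jensen's inequality it suffices to bound $E\|\nabla f_I\|$. For $\gamma<2$, Lemma 4.2(i) does this.

Let $\gamma=2$. Deleting the first $m$ and the last $m$ terms of the block leaves a sum of $l=|I|-2m$ terms that is independent of $\mathcal O_I$. Applying (4.8) to the middle third of $I$ gives $E\|\nabla(f_I-\phi_l)\|\lesssim n^{-1}$. By Lemma 4.3, $\|\nabla(\phi_l-\phi_l^*)\|\lesssim n^{-b/2}$. By Lemma 4.2(ii), $\|\nabla\phi_l^*\|\le Kn^{-1/2}$. Since $b>1$, these bounds give $E\|\nabla f_I\|\le Kn^{-1/2}$. □

PROOF OF THEOREMS 1.1 AND 1.3. The class $\mathcal C$ is invariant under scaling, so $D_n=\sup_G|P\{T\in G\}-P\{S^*\in G\}|$. We repeatedly use the fact that if exactly one of $x,x'$ lies in $G$, then $\operatorname{dist}(x,\partial G)\le|x-x'|$.

Split $V=V_1+V_2$ into the sums over $k\le n/2$ and $k>n/2$, and let $\bar V_2=E(V_2\mid\varepsilon_i:i>n/4)$. Outside an event of probability smaller than every power of $1/n$, each of
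$$|V_2-\bar V_2|,\qquad|S-\bar S|,\qquad|S^*-\bar S^*|,\qquad\sum_{k>n/2}B_k$$
is at most 1. By Lemma 4.1, outside an event of probability $K(n^{1-b}+\rho^rn^{-a})$ we therefore have $|T-\bar S|\le\max(R_1,R_2)$, where
$$R_1=K\Bigl(1+|V_1|^2/n+\sum_{k\le n/2}B_k\Bigr),\qquad R_2=K(1+|\bar V_2|^2/n).$$

The radius $R_1$ does not involve the innovations in $(n/2,n]$, and $R_2$ does not involve those in $(0,n/4]$. Apply Lemma 4.4 to each. Using $\min(1,x)\le x^{b/2}$, $\min(1,x)\le x^a$ and (4.3), we obtain

$$|P\{T\in G\}-P\{\bar S\in G\}|\le K\Bigl\{n^{1-b}+\rho^rn^{-a/2}+\iota_n+(\iota_n/n)^{b/2}\max_{i=1,2}E|V_i|^b\Bigr\}. \tag{4.13}$$

Next we pass from $\bar S$ to $S^*$ in three steps.

1. Replacing $\bar S$ by $\bar S+\zeta$ changes the probability by at most $K\iota_n$, by Lemma 4.4 with $R=|\zeta|$.
2. Replacing $\bar S+\zeta$ by $\bar S^*+\zeta$ changes it by at most $\|\phi_n-\phi_n^*\|$.
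3. Replacing $\bar S^*+\zeta$ by $\bar S^*$, and then by $S^*$, changes it by at most $K\|\nabla\phi_n^*\|+K/n$, by Lemma 3.4.

Let $\gamma=2$. By Lemma 3.3, the last term of (4.13) is $O(n^{1-3b/4})$, and it is $o(n^{1-3b/4})$ if $b<2$. Consider the remaining terms that do not contain $\rho^r$. For $b=2$ they are $O(n^{-1/2})$, by Lemma 4.2(ii) and the second part of Lemma 4.3. For $b<2$ they are $\lesssim n^{(1-b)/2}$, and $(1-b)/2<1-3b/4$. This proves Theorem 1.1.

For $\gamma<2$, the last term of (4.13) is $\lesssim n^{1-b(1+\gamma)/(2\gamma)}$. This power dominates $n^{1-b}$, $n^{-1/\gamma}$ and $n^{1-(1+b)/\gamma}$, which proves Theorem 1.3. □

PROOF OF THEOREM 1.2. Define $\Delta_n^*$ like $\Delta_n$, with $n^{-1/2}S^*$ in place of $n^{1/2}(\hat\theta_n-\theta)$. Theorem 1.1 gives $|\Delta_n-\Delta_n^*|\le Kn^{-1/2}$. Note that $EX_0X_0^T=4\tau^2\mathbf A^{-1}$.

Taking half-spaces with normal $\mu$ and using (1.12), we see that $\Delta_n^*\ge\Delta_n'$, where $\Delta_n'$ is the Kolmogorov distance between $n^{-1/2}\sum_{k\le n}\xi_k$ and $\mathbf N(0,E\xi_0^2)$. For centered, nondegenerate i.i.d. variables with finite variance, the reverse Berry–Esseen inequality gives $\delta_n\le K(\Delta_n'+n^{-1/2})$ [Hall (1982); Hall and Barbour (1984)]. It is usually stated for unit variance, but rescaling $\xi_0$ changes $\delta_n$ only by a bounded factor. This proves the lower bound.

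For the upper bound, replace the $X_k^*$ in $S^*+\zeta$ one at a time by independent centered normal vectors with the same covariance. At each step, the remaining sum contains at least $n/3$ terms of one of the two kinds. Its density $f$ therefore satisfies $\|\nabla^jf\|\le Kn^{-j/2}$, by Lemma 4.2(ii) or by normality.

Consider the Taylor remainder
$$f(\cdot-\xi_0z_0)-f+\xi_0z_0\cdot\nabla f-\tfrac12\xi_0^2\nabla^2f[z_0,z_0].$$
On $\{|\xi_0|>n^{1/2}\}$ its norm is at most $K\xi_0^2|z_0|^2/n$. On the complement it equals $-\frac16\xi_0^3\nabla^3f[z_0,z_0,z_0]$, up to an error of norm $K\xi_0^4|z_0|^4/n^2$. Since $\xi_0$ and $z_0$ are independent, the expected remainder has norm at most $K\delta_n/n$. For the normal vector the corresponding norm is $O(n^{-3/2})$.

The total cost of the replacements is thus at most $K(\delta_n+n^{-1/2})$. By Lemma 3.4, removing $\zeta$ from both sums costs $O(n^{-1/2})$. This proves the upper bound.

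Let $0<\lambda<1$. If $P\{|\xi_0|>x\}=O(x^{-2-\lambda})$, integration by parts gives $\delta_n=O(n^{-\lambda/2})$. The converse follows from $\delta_n\ge nP\{|\xi_0|>n^{1/2}\}$. Also $\delta_n\le3n^{-1/2}E|\xi_0|^3$. Finally, $\delta_n=O(n^{-1/2})$ implies that the truncated third moments are bounded. This gives $E|\xi_0|^3<\infty$ when $\xi_0$ is bounded on one side. □

PROOF OF THEOREM 1.4. Here $E|\varepsilon_0|=1$, $J=\mathbf A/4$ and $\xi_k=2(|\varepsilon_k|-1)$. Let $\Lambda=J^{-1}E\nabla^3\ell_0(\theta)$. By (4.5) and the uniform ergodic theorem, $n^{-1}\sum_{k\le n}\nabla^3\ell_k$ converges uniformly near $\theta$ to its continuous mean. Also $B=o_P(1)$ and $V=o_P(n)$. Keeping the quadratic term in (4.6), and using (4.4) and Lemma 4.1, we find

$$T=S+Q(V)/n+o_P(1)(1+|V|^2/n),\qquad Q(V)=HS+\tfrac12\Lambda[S,S]. \tag{4.14}$$

Put $\Xi=\mu\cdot S=\sum_{k\le n}\xi_k$ and $S^\perp=S-\Xi v=\sum_{k\le n}\xi_k(z_k-v)$. Along the direction $v$,
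$$\ell_k(\theta+tv)=-\tfrac12\log(1+t)-|\varepsilon_k|\{(1+t)^{-1/2}-1\}.$$
The second and third derivatives at $t=0$ are $\frac12-\frac34|\varepsilon_k|$ and $-1+\frac{15}8|\varepsilon_k|$. Since $\mu^TJ^{-1}=4v^T$, we get $\mu\cdot Hv=-\frac32\Xi$ and $\mu\cdot\Lambda[v,v]=\frac72$. Therefore

$$|\mu\cdot Q(V)-\Xi^2/4|\le K|V|\,|S^\perp|. \tag{4.15}$$

Observe that $\Xi$ has exactly the law of $\mu\cdot S^*$.

(i) By Lemma 3.3, $n^{-1/2}(V,\Xi,S^\perp)$ has a normal limit $(V_\infty,\Xi_\infty,S_\infty^\perp)$, which also satisfies (4.15). Since $E\Xi S^\perp=0$ by (1.12), $\Xi_\infty$ and $S^\perp_\infty$ are independent. Hence
$$E\{\mu\cdot Q(V_\infty)\mid\Xi_\infty=s\}=s^2/4+O(1+|s|)$$
is a nonzero polynomial. So there is a smooth, compactly supported $F$ with $E\{F'(\Xi_\infty)\,\mu\cdot Q(V_\infty)\}\ne0$.

By (4.14), the variable
$$n^{1/2}\{F(n^{-1/2}\mu\cdot T)-F(n^{-1/2}\Xi)\}$$
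converges in law to $F'(\Xi_\infty)\,\mu\cdot Q(V_\infty)$. It is always $O(n^{1/2})$. By Lemma 4.1 and (4.3), outside an event of probability $O(1/n)$ it is bounded by the uniformly integrable variable $K(1+|V|^2/n)$. Its expectation therefore has a nonzero limit. Integration by parts bounds the absolute value of this expectation by $n^{1/2}D_n\int|F'|$, which proves (i).

(ii) Fix $3/4<\lambda<1/b$. Take integers $n_j$ with $n_1$ large and $n_{j+1}\ge e^{n_j}$. Let $|\varepsilon_0|$ equal $n_j^\lambda$ with probability $1/n_j$ for each $j$. Place the remaining mass at the point of $(0,1)$ that makes $E|\varepsilon_0|=1$. Then $E|\varepsilon_0|^b<\infty$, and (1.2)–(1.8) hold for small $\alpha_1,\beta_1>0$ and a suitable $U$.

Let $n=n_j\to\infty$ and $x=n^\lambda$. With probability tending to one, no $|\varepsilon_k|$ with $1\le k\le n$ exceeds $x$. The number $N$ of those equal to $x$ is asymptotically Poisson with mean 1. Let $\tilde\xi_k$ be the centered version of $2|\varepsilon_k|\mathbf 1\{|\varepsilon_k|<x\}$. Then $|\tilde\xi_k|\le2\log n$, and $nE|\varepsilon_0|\mathbf 1\{|\varepsilon_0|\ge x\}=x+o(1)$. Consequently

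$$\Xi=2x(N-1)+O_P(n^{1/2}\log n). \tag{4.16}$$

Consider the event $\{\max_{1\le k\le n}|\varepsilon_k|<x\}$, whose probability tends to $1/e$. On it, $\xi_k=\tilde\xi_k-(2x+o(1))/n$ for all $k\le n$, with a nonrandom $o(1)$. The $k$th summand of $H$ is
$$\xi_k\mathbf A^{-1}\{\nabla^2s_k(\theta)-\tfrac12Z_kZ_k^T\}+(\mathbf I-\mathbf A^{-1}Z_kZ_k^T).$$
Orthogonality of martingale differences and Lemma 3.3 show that, on this event, $S^\perp=O_P(n^{1/2}\log n)$ and $V=O_P(x)$. Since $\lambda>3/4$, we have $n^{1/2}\log n=o(x^2/n)$. So (4.14)–(4.16) give, on the same event,
$$\mu\cdot T=-2x+(1+o_P(1))\,x^2/n .$$

The convex slab $G=\{w:|\mu\cdot w+2x-x^2/n|\le x^2/(2n)\}$ thus satisfies $P\{T\in G\}\ge1/e+o(1)$. On the other hand, (4.16) and $x^2/n=o(x)$ imply $P\{S^*\in G\}\to0$. This proves (ii). □
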